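# Sharp error bounds for nonlinear semidefinite optimization with unbounded multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far Yamashita's error bounds for nonlinear semidefinite optimization extend when the MFCQ condition is dropped and the dual variable $Z$ may be arbitrarily large. For the primal error we assume an analytic constraint $X(x)\succeq0$ and quadratic growth, and consider feasible $x$ near the solution and $Z\succeq0$. In the usual scaled neighborhood of the central path, with barrier parameter $\mu$ and width $\theta\le 1/2$, the error can be of order $\theta(\mu\|Z\|)^{1/2}$ although the gradient of the Lagrangian vanishes. We prove a matching upper bound. Next we consider semialgebraic, orthogonally invariant residuals that dominate the duality gap and do not increase when $Z$ is scaled down. Such a residual gives an error bound for all these problems if and only if it forces $XZ$ to zero for bounded $X$. For the dual error we assume strict complementarity. The global bound then holds with an extra factor $(1+\|Z\|)^\alpha$, and the possible values of the least exponent $\alpha$ are exactly $0$ and the rationals in $[1/2,1)$.

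**Keywords** Nonlinear semidefinite optimization · Error bound · Unbounded multipliers · Central path

## 1 Introduction

This paper examines the limits of the error bounds of Yamashita [20] for the problem

$$\begin{array}{lll}\text{minimize}& f(x),& x\in\mathbf R^n,\\ \text{subject to}& X(x)\succeq0.\end{array}\tag{1}$$

Here $X(x)$ lies in the space $\mathbf S^p$ of real symmetric matrices, and $f$ and $X$ are twice continuously differentiable near a feasible point $x^*$. The Lagrangian is $L(x,Z)=f(x)-\langle X(x),Z\rangle$, and $\Lambda(x^*)$ is the set of Lagrange multipliers at $x^*$.

For linear inequalities, Hoffman [9] proved an error bound with one constant for the whole space. For convex systems with a Slater point, Robinson [18] obtained a constant that grows linearly with the norm of the point. Conditions that prevent such growth are given in [6], [10] and [21]. Sturm [19] proved Hölder bounds for linear matrix inequalities on bounded sets, and Nishijima, Li and Lourenço [14] recently gave explicit norm-dependent constants for them.

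Error bounds for KKT systems are given by Hager and Gowda [8], Mordukhovich and Sarabi [13], and Zheng and Ding [22]. They hold near a reference multiplier. Okuno [15] analyzes the central path of (1) under the MFCQ condition, which keeps the multipliers bounded. Unbounded multipliers are allowed in the sequential optimality conditions of [2] and [1]. The latter paper shows that measuring complementarity by a matrix product is stronger than measuring it by eigenvalues.

Yamashita [20] proves two kinds of upper bounds, both under the MFCQ condition. His dual bound assumes strict complementarity and holds for every $Z\in\mathbf S^p$. His primal bounds contain, in general, a term $\mu^{1/2}$. They assume an analytic $X$, the second order sufficient condition and an interiority condition on the linearized constraint. They are derived for $X(x)Z=\mu I$ and then extended to pairs with $\|X(x)Z-\mu I\|\le M_c\mu^{1+\tau}$.

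Path-following methods usually measure centrality after a scaling [12]. For $\mu>0$ and $0\le\theta\le1/2$, we call $(x,Z)$ *$(\mu,\theta)$-centered* if

$$X(x)\succ0,\qquad \|X(x)^{1/2}ZX(x)^{1/2}-\mu I\|\le\theta\mu.\tag{2}$$

We will show that, without the MFCQ condition, the unscaled product used in [20] is essential. In Section 2 we construct a polynomial problem whose centered pairs satisfy $\nabla_xL=0$ at a fixed distance from $x^*$, however small $\mu$ and $\theta$ are. We then build a counterexample for every residual, in the class described in the abstract, that fails to control $XZ$. In Section 3 we find the exact power of $\|Z\|$ that the dual bound needs under strict complementarity, and all the values it can take. In Section 4 we prove that the primal lower bounds are sharp when $X$ is analytic and quadratic growth holds. Section 5 combines the estimates.

Neither dependence on $\|Z\|$ occurs for ordinary nonlinear programs with vector multipliers. There Hoffman's theorem gives the dual bound, and $X$ and $Z$ commute, so the extra term in our primal bound vanishes.

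We use the Euclidean and Frobenius norms, and put

$$A_i(x)=\frac{\partial X(x)}{\partial x_i},\qquad \mathcal A^*(x)Z=\big(\langle A_i(x),Z\rangle\big)_{i=1}^n,\qquad \delta(Z)=\max\{0,-\lambda_{\min}(Z)\}.$$

Thus $\nabla_xL(x,Z)=\nabla f(x)-\mathcal A^*(x)Z$, and

$$\Lambda(x^*)=\{Z\succeq0\mid \nabla_xL(x^*,Z)=0,\ X(x^*)Z=0\}.$$

The *MFCQ condition* requires $X(x^*)+\sum_ih_iA_i(x^*)\succ0$ for some $h$. *Strict complementarity* requires $X(x^*)+Z\succ0$ for some $Z\in\Lambda(x^*)$. *Quadratic growth* means that $f(x)\ge f(x^*)+c\|x-x^*\|^2$ for some $c>0$ and all feasible $x$ near $x^*$. The *second order sufficient condition* requires

$$\sup_{Z\in\Lambda(x^*)}h^T\big(\nabla_x^2L(x^*,Z)+\hat H(Z)\big)h>0,\qquad \hat H(Z)_{ij}=2\,\mathrm{tr}\big(A_i(x^*)X(x^*)^\dagger A_j(x^*)Z\big),$$

for every nonzero critical direction $h$. Under the MFCQ condition it is equivalent to quadratic growth. In Theorems 1, 2 and 4 it holds for every $h\ne0$.

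We will use the following classical facts.

* **Semialgebraic sets** [4]. Projections of semialgebraic sets are semialgebraic, and a semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of small $\varepsilon>0$ becomes meromorphic at $t=0$ after a substitution $\varepsilon=t^k$.
* **Curve selection** [11]. If $z$ is in the closure of a semianalytic set $\Sigma$, there is an analytic curve $z(t)$ with $z(0)=z$ and $z(t)\in\Sigma$ for small $t>0$.
* **Rellich's theorem** [17]. An analytic curve in $\mathbf S^p$ can be written locally as $U(t)\,\mathrm{diag}(\xi_i(t))\,U(t)^T$, with analytic $\xi_i$ and analytic orthogonal $U$.

The letter $\beta$ stands for a positive constant whose value may change from line to line.

## 2 Lower bounds for primal error

We begin with the scaled neighborhood (2).

**Theorem 1** *Let $x^*=0$ and*

$$f(x)=x_1^2+x_2^2,\qquad X(x)=\begin{pmatrix}1&0&x_1\\0&1&x_2\\x_1&x_2&x_1^2+x_2^2+x_2^4\end{pmatrix}.\tag{3}$$

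*Quadratic growth, the second order sufficient condition and strict complementarity hold at $x^*$. For every $d\in(0,1]$, $\mu>0$ and $\theta\in(0,1/2]$, there is a $(\mu,\theta)$-centered pair with*

$$\nabla_xL(x,Z)=0,\qquad d\le\|x-x^*\|\le2d.$$

*If $\mu\le\theta d^3$, the pair can be chosen so that also*

$$16d\le\theta(\mu\|Z\|)^{1/2}\le36d.\tag{4}$$

**Proof.** Quadratic growth is obvious. The multipliers are $ze_3e_3^T$ with $z\ge0$, so strict complementarity holds. For each of them $\nabla^2_xL=(2-2z)I$ and $\hat H=2zI$, and the sum is $2I$.

We have $X(x)=P^T\Delta P$, where $P=I+x_1e_1e_3^T+x_2e_2e_3^T$ and $\Delta=\mathrm{diag}(1,1,x_2^4)$. For $x_2\neq0$ define

$$Z=P^{-1}WP^{-T},\qquad W=\begin{pmatrix}\mu&0&x_1\\0&\mu&x_2-2\mu/x_2\\x_1&x_2-2\mu/x_2&\mu/x_2^4\end{pmatrix}.\tag{5}$$

Since $(\partial P/\partial x_i)P^{-1}=e_ie_3^T$, we obtain

$$\langle A_1(x),Z\rangle=2W_{13}=2x_1,\qquad \langle A_2(x),Z\rangle=2W_{23}+4x_2^3W_{33}=2x_2.$$

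Hence $\nabla_xL(x,Z)=0$. The symmetric matrices $X^{1/2}ZX^{1/2}$ and $\Delta^{1/2}W\Delta^{1/2}$ are both similar to $XZ$. Therefore

$$\|X^{1/2}ZX^{1/2}-\mu I\|^2=2(x_1x_2^2)^2+2(x_2^3-2\mu x_2)^2.\tag{6}$$

Taking $x_1=d$ and $x_2>0$ small proves the first assertion about pairs.

Now let $\mu\le\theta d^3$, and take $x_1=d$ and $x_2=(\theta\mu/(16d))^{1/2}$. Then $x_2\le\theta d/4\le1/8$ and $x_1x_2^2=\theta\mu/16$. Both $x_2^3$ and $2\mu x_2$ lie in $[0,\theta\mu/2]$, so (6) gives (2). In particular $W\succ0$, and

$$W_{33}=Z_{33}\le\|Z\|\le(1+\|x\|)^2\,\mathrm{tr}\,W\le5W_{33}.$$

Since $\theta^2\mu W_{33}=256d^2$, we obtain (4). □

**Remark.** With $x_1=0$ and $x_2=(2\mu)^{1/2}$, formula (5) gives $XZ=\mu I$. Thus an error of order $\mu^{1/2}$ occurs in (3) even for $\theta=0$. □

The pairs (5) have duality gap $\langle X,Z\rangle=3\mu$, so the gap does not bound the error either. We next ask what must be added to it. A *residual* is a semialgebraic function $r:\mathbf S^p_+\times\mathbf S^p_+\to\mathbf R$ such that

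$$r(X,Z)\ge\langle X,Z\rangle,\qquad r(QXQ^T,QZQ^T)=r(X,Z),\qquad r(X,sZ)\le r(X,Z)\tag{7}$$

for all orthogonal $Q$ and $s\in(0,1]$. Examples are obtained by adding to the gap $\|XZ\|$, or $\|X^aZX^{1-a}\|$ with rational $a\in(0,1)$, or the eigenvalue residual of [20, Theorem 1].

We say that $r$ *controls the product* if $r(X_k,Z_k)\to0$ implies $X_kZ_k\to0$ whenever $\{X_k\}$ is bounded.

**Theorem 2** *Let $r$ be a residual that does not control the product. Then there is a problem (1) with $n=2$, $x^*=0$, $f(x)=\|x\|^2$ and analytic $X$ that has the following properties.*

*(i) Every $x$ near $x^*$ is feasible. Quadratic growth, the second order sufficient condition and strict complementarity hold at $x^*$.*

*(ii) For every $x$ near $x^*$ with $x_2\ne0$, there is $Z(x)\succeq0$ with $\nabla_xL(x,Z(x))=0$. The value $r(X(x),Z(x))$ is independent of $x_1$ and tends to zero as $x_2\to0$.*

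*Consequently, on no neighborhood of $x^*$ is $\|x-x^*\|$ bounded by a function of $\|\nabla_xL\|+r$ that tends to zero with its argument.*

**Proof.** There are $M,c>0$ such that, for each $\varepsilon>0$, some pair $Y,W\succeq0$ satisfies

$$\|Y\|\le M,\qquad \|YW\|\ge c,\qquad r(Y,W)\le\varepsilon.$$

A semialgebraic selection and a substitution $\varepsilon=t^k$ give such pairs $Y(t),W(t)$ for small $t>0$, meromorphic at $t=0$. The curve $Y$ is bounded, hence analytic. By Rellich's theorem and (7), we may assume that $Y(t)=\mathrm{diag}(\xi_l(t))$.

The terms $\xi_lW_{ll}$ are nonnegative, and their sum is at most $r(Y,W)$. So each tends to zero. Some entry $\xi_iW_{ij}$ of $YW$ does not tend to zero. Being meromorphic, it stays away from zero. From $W\succeq0$ we have

$$0\le(\xi_iW_{ij})(\xi_jW_{ij})\le(\xi_iW_{ii})(\xi_jW_{jj})\to0.$$

It follows that $\xi_jW_{ij}\to0$ and $i\ne j$. Thus

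$$\rho(t)=2(\xi_j-\xi_i)W_{ij}$$

has constant sign and stays away from zero for small $t>0$. Choose a constant $\rho_0$ with $0<\rho_0/\rho(t)\le1$, and multiply $W(t)$ by $\rho_0/\rho(t)$. The new curve is meromorphic, it has $\rho(t)\equiv\rho_0$, and by (7) it still satisfies $r(Y(t),W(t))\to0$.

Let $a(t)=\langle Y'(t),W(t)\rangle=\sum_l\xi_l'W_{ll}$. Analyticity gives $|t\xi_l'|\le\beta\xi_l$, so $ta(t)\to0$. Hence the meromorphic function $a$ has no pole at $0$. Let $b$ be its analytic primitive with $b(0)=0$.

We now rotate the pair in the $(i,j)$ plane. Put $J=e_ie_j^T-e_je_i^T$ and

$$\phi(x)=\frac{f(x)-b(x_2^2)}{\rho_0},\qquad G(x)=\exp(\phi(x)J),$$

$$X(x)=G(x)Y(x_2^2)G(x)^T,\qquad Z(x)=G(x)W(x_2^2)G(x)^T.$$

Then $X$ is analytic and positive semidefinite near $0$, and $Z(x)$ is defined for $x_2\ne0$. We have

$$G^TA_l(x)G=(JY-YJ)\frac{\partial\phi}{\partial x_l}+Y'\,\frac{\partial(x_2^2)}{\partial x_l},\qquad \langle JY-YJ,W\rangle=2(\xi_j-\xi_i)W_{ij}=\rho_0.$$

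Therefore

$$\mathcal A^*(x)Z(x)=\rho_0\nabla\phi(x)+a(x_2^2)\nabla(x_2^2)=\nabla f(x).$$

Also $r(X(x),Z(x))=r(Y(x_2^2),W(x_2^2))$ by (7). This proves (ii).

Finally, $\nabla f(0)=0$ and $A_1(0)=A_2(0)=0$. So the orthogonal projector onto $\ker X(0)$ is a strictly complementary multiplier. The matrix $Z=0$ is also a multiplier, and for it $\nabla_x^2L+\hat H=2I$. This proves (i). □

## 3 Growth of global error bound for dual variable

In this section we assume strict complementarity, and analyticity is not needed. Let

$$R(x,Z)=\|\nabla_xL(x,Z)\|+\|X(x)Z\|+(1+\|Z\|)\|x-x^*\|+\delta(Z).$$

We call $\alpha\ge0$ *valid* if there are $\gamma>0$ and a neighborhood $\mathcal N_x$ of $x^*$ such that

$$\mathrm{dist}(Z,\Lambda(x^*))\le\gamma(1+\|Z\|)^\alpha R(x,Z)\quad\text{for all }x\in\mathcal N_x,\ Z\in\mathbf S^p.\tag{8}$$

Theorem 2 of [20] says that $\alpha=0$ is valid under the MFCQ condition.

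Choose a basis in which $X(x^*)=\mathrm{diag}(X_B^*,0)$ with $X_B^*\succ0$. Let $p'$ be the order of the zero block, and let $A_{Ni}$ be the corresponding block of $A_i(x^*)$. In $\mathbf S^{p'}$ define

$$\mathcal L=\mathrm{span}\{A_{N1},\dots,A_{Nn}\},\qquad \mathcal M=\mathcal L^\perp,\qquad \mathcal K=\mathcal M\cap\mathbf S^{p'}_+.$$

By strict complementarity there is $W_0\succ0$ such that the multipliers are the matrices $\mathrm{diag}(0,W)$ with $W\in\Lambda_N=(W_0+\mathcal M)\cap\mathbf S_+^{p'}$. The next lemma converts growth at infinity into a Hölder bound for the recession cone $\mathcal K$ of $\Lambda_N$.

**Lemma 1** *Under strict complementarity, an exponent $\alpha\in[0,1)$ is valid if and only if, for some $\beta$,*

$$\mathrm{dist}(D,\mathcal K)\le\beta\|D\|^\alpha\delta(D)^{1-\alpha}\quad\text{for all }D\in\mathcal M.\tag{9}$$

**Proof.** We first show that validity is equivalent to

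$$\mathrm{dist}(W,\Lambda_N)\le\beta(1+\|W\|)^\alpha\delta(W)\quad\text{for all }W\in W_0+\mathcal M.\tag{10}$$

Setting $x=x^*$ and $Z=\mathrm{diag}(0,W)$ in (8) gives (10). Conversely, Lipschitz continuity gives

$$\|\nabla_xL(x^*,Z)\|+\|X(x^*)Z\|\le\beta R(x,Z).$$

Project $Z$ onto the affine set where the left side vanishes. The result is $\mathrm{diag}(0,W)$ with $W\in W_0+\mathcal M$, and it lies within $\beta R(x,Z)$ of $Z$. Hence $\delta(W)\le\beta R(x,Z)$. Also $\|W\|\le\|Z\|+2\|W_0\|$, because the projection is nonexpansive. Thus (10) implies (8).

Assume (9). Let $W=W_0+D$ with $D\in\mathcal M$, and put $\varepsilon=\delta(W)$ and $\lambda=\lambda_{\min}(W_0)$. Then $\delta(D)\le\varepsilon+\|W_0\|$. Let $D'$ be the projection of $D$ onto $\mathcal K$. Since $W_0+D'\succeq\lambda I$, we can use it as the Slater point in Robinson's argument [18]:

$$\frac{\lambda}{\lambda+\varepsilon}W+\frac{\varepsilon}{\lambda+\varepsilon}(W_0+D')\in\Lambda_N.$$

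Therefore

$$\mathrm{dist}(W,\Lambda_N)\le\frac{\varepsilon}{\lambda+\varepsilon}\,\beta\|D\|^\alpha(\varepsilon+\|W_0\|)^{1-\alpha}\le\beta\|D\|^\alpha\varepsilon,$$

which gives (10).

Now assume (10). Let $D\in\mathcal M$ satisfy $\|D\|\le2$ and $\delta(D)\le\varepsilon$, where $0<\varepsilon\le1$. Put $s=\varepsilon/(2\|W_0\|)$ and $W=W_0+D/s$. Then $\delta(W)\le2\|W_0\|$ and $1+\|W\|\le\beta/\varepsilon$. So some $W'\in\Lambda_N$ lies within $\beta\varepsilon^{-\alpha}$ of $W$. The matrix $D'=s(W'-W_0)\in\mathcal M$ satisfies

$$\delta(D')\le\varepsilon/2,\qquad\|D'-D\|\le\beta\varepsilon^{1-\alpha}.$$

Start with $\|D\|=1$ and a small $\varepsilon=\delta(D)>0$, and repeat this step with $\varepsilon/2,\varepsilon/4,\dots$. The total displacement is at most $\beta\varepsilon^{1-\alpha}/(1-2^{\alpha-1})$, which is less than $1$ for small $\varepsilon$. Thus the iterates keep norm at most $2$ and converge to a point of $\mathcal K$.

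This proves (9) for $\|D\|=1$ and small $\delta(D)$. For the other unit matrices use $\mathrm{dist}(D,\mathcal K)\le1$. Homogeneity gives (9) in general. □

The two cases in the next proof come from Pataki's description of badly behaved semidefinite systems [16]. Their link with linear error bounds is close to known regularity criteria [3]. The point here is the value of the exponent.

**Theorem 3** *Assume strict complementarity at $x^*$. Then there is a least valid exponent $\alpha^*$, and it is the least $\alpha\ge0$ for which (9) holds. If the cone $\mathcal L+\mathbf S^{p'}_+$ is closed, then $\alpha^*=0$. Otherwise $\alpha^*$ is a rational number in $[1/2,1)$.*

**Proof.** The function

$$w(\varepsilon)=\max\{\mathrm{dist}(D,\mathcal K)\mid D\in\mathcal M,\ \|D\|\le1,\ \delta(D)\le\varepsilon\}$$

is semialgebraic, and by compactness it tends to zero with $\varepsilon$. If $\mathcal M\ne\{0\}$, scaling an element of $\mathcal M\setminus\mathcal K$ shows that $w(\varepsilon)\ge\varepsilon/\beta$ for small $\varepsilon$. Hence $w(\varepsilon)$ has exact order $\varepsilon^\eta$ for a rational $\eta\in(0,1]$. If $\mathcal M=\{0\}$, put $\eta=1$. By homogeneity, (9) holds for $\alpha\in[0,1)$ exactly when $\alpha\ge1-\eta$. Lemma 1 gives $\alpha^*=1-\eta$.

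Take $D^0\in\mathcal K$ of maximal rank, and a basis in which $D^0=\mathrm{diag}(D^0_{11},0)$ with $D^0_{11}\succ0$. Let $\pi$ be the orthogonal projection that replaces the $(1,1)$ block by zero. By maximality of the rank, $\pi$ vanishes on $\mathcal K$. Note that the closure of $\mathcal L+\mathbf S_+^{p'}$ is the dual cone $\mathcal K^*$. We distinguish two cases.

(i) Suppose that some $V\in\mathcal M$ has $V_{22}\succeq0$ and $\pi(V)\ne0$. For small $t>0$, the Schur complement of the $(1,1)$ block of $D^0+tV$ is $tV_{22}+O(t^2)$. Thus

$$\delta(D^0+tV)\le\beta t^2,\qquad\mathrm{dist}(D^0+tV,\mathcal K)\ge t\|\pi(V)\|,$$

and (9) forces $\alpha^*\ge1/2$.

The matrix $-\pi(V)$ is orthogonal to $\mathcal K$, so it lies in $\mathcal K^*$. Suppose that $-\pi(V)=A+S$ with $A\in\mathcal L$ and $S\succeq0$. Then $\langle S,D^0\rangle=0$, so only the $(2,2)$ block of $S$ can be nonzero. This gives $-\|\pi(V)\|^2=\langle S,V\rangle\ge0$, a contradiction. Hence $\mathcal L+\mathbf S_+^{p'}$ is not closed.

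(ii) Suppose that there is no such $V$. Then $\delta(D_{22})>0$ at every nonzero point $D$ of the subspace $\pi(\mathcal M)$. By compactness,

$$\|\pi(D)\|\le\beta\delta(D_{22})\le\beta\delta(D)\quad\text{for all }D\in\mathcal M.$$

So $D$ lies within $\beta\delta(D)$ of some $D'\in\mathcal M\cap\ker\pi$. For a large enough $\beta$ we have $D'+\beta\delta(D)D^0\in\mathcal K$. This proves (9) with $\alpha=0$.

Let $E\in\mathcal K^*$. For $D\in\mathcal M$ we have $\langle E,D\rangle\ge-\|E\|\,\mathrm{dist}(D,\mathcal K)\ge-\beta\|E\|\delta(D)$. Thus $D=0$ minimizes the finite convex function $\langle E,D\rangle+\beta\|E\|\delta(D)$ on $\mathcal M$. Since $\partial\delta(0)\subset-\mathbf S_+^{p'}$, the optimality condition gives $E\in\mathcal L+\mathbf S_+^{p'}$. Hence this cone is closed. □

The MFCQ condition says that $\mathcal L+\mathbf S_+^{p'}$ is the whole space, so Theorem 3 contains the dual bound of [20]. We now show that no other restriction on $\alpha^*$ holds. The construction uses a chain of $2\times2$ blocks, as in the usual conic representations of rational powers.

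**Theorem 4** *For every rational $\alpha\in[1/2,1)$, there is a problem (1) with affine $X$ and strongly convex quadratic $f$ that satisfies strict complementarity and the second order sufficient condition, and has $\alpha^*=\alpha$.*

**Proof.** Write $1-\alpha=a/q$ with positive integers $a$ and $q\ge2a$. For $k=a$ put $(k^-,k^+)=(0,2a)$, and for $a<k<q$ put $k^\pm=k\pm1$. Let $\mathcal M$ be the space of block diagonal matrices with blocks

$$\begin{pmatrix}u_{k^-}&u_k\\u_k&u_{k^+}\end{pmatrix},\qquad k=a,\dots,q-1,$$

where $u_0,u_a,\dots,u_{q-1}$ are free and $u_q=0$. Take a basis $A_1,\dots,A_n$ of $\mathcal M^\perp$, and set

$$X(x)=\sum_ix_iA_i,\qquad f(x)=\mathrm{tr}\,X(x)+\|x\|^2,\qquad x^*=0.$$

Then $I\in\Lambda(x^*)$ and $\nabla_x^2L+\hat H=2I$. It remains to find the least exponent in (9).

Let $D\in\mathcal M$ satisfy $\|D\|\le1$ and $\delta(D)\le\varepsilon$, where $0<\varepsilon\le1$. Put $v_k=|u_k|+\varepsilon$. From $D+\varepsilon I\succeq0$ we get $u_k^2\le v_{k^-}v_{k^+}$, and hence $v_k\le2(v_{k^-}v_{k^+})^{1/2}$. Define

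$$y_k=\log_2v_k-(k/q)\log_2\varepsilon+k^2.$$

Since $k^-+k^+=2k$ and $k^+-k\ge1$, we have $y_k\le(y_{k^-}+y_{k^+})/2$ for $a\le k<q$. So the largest index that maximizes $y_k$ is $0$ or $q$. As $y_0\le1$ and $y_q=q^2$, we obtain

$$|u_k|\le2^{q^2}\varepsilon^{a/q}\qquad(k\ge a).\tag{11}$$

Also $u_0\ge-\varepsilon$. Replacing $u_0$ by $\max\{u_0,0\}$ and the other variables by zero gives a point of $\mathcal K$ within $\beta\varepsilon^{a/q}$ of $D$. Thus $\alpha^*\le1-a/q$.

By (11), every element of $\mathcal K$ has $u_a=0$. Take $u_k=t^k$ for $k<q$, with small $t>0$. All blocks would be positive semidefinite if $u_q$ were $t^q$. Hence $\delta(D)\le t^q$, while $\mathrm{dist}(D,\mathcal K)\ge t^a$ and $\|D\|\le\beta$. Thus $\alpha^*\ge1-a/q$. □

## 4 Matching error bound for primal variable

The primal analysis in [20] diagonalizes $X(x)$ and $Z$ simultaneously. For $X,Z\succeq0$, we measure how far this is from being possible by

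$$\omega(X,Z)=\min\{\omega\ge0\mid-\omega Z\preceq Z-C\preceq\omega Z\ \text{ for some }C\in\mathbf S^p\text{ with }XC=CX\}.$$

The choice $C=0$ shows that $\omega\le1$, and the minimum is attained by compactness. Commuting pairs have $\omega=0$. The next lemma gives the derivative estimates that we need. The square root in it comes from Glaeser's argument for nonnegative functions [7].

**Lemma 2** *Let $Y(t)\in\mathbf S^p$ be analytic near $0$, with $Y(t)\succeq0$ for $t\ge0$. There are $\beta,t_0>0$ such that, for all $t\in(0,t_0)$ and all $Z\succeq0$,*

$$|\langle tY'(t),Z\rangle|\le\beta\|Y(t)Z\|,\tag{12}$$

$$|\langle tY'(t),Z\rangle|\le\beta\big(g+\omega\,(gm)^{1/2}\big),\tag{13}$$

*where $g=\langle Y(t),Z\rangle$, $m=\max_{0\le s\le2t}\langle Y(s),Z\rangle$ and $\omega=\omega(Y(t),Z)$.*

**Proof.** Write $Y=U\,\mathrm{diag}(\xi_i)\,U^T$ by Rellich's theorem. We have $t\xi_i'=k_i\xi_i$ with analytic functions $k_i$, where $k_i=0$ if $\xi_i\equiv0$. The matrix

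$$B=tU'U^T+\tfrac12U\,\mathrm{diag}(k_i)\,U^T$$

is bounded and satisfies $tY'=BY+YB^T$. Hence $\langle tY',Z\rangle=2\,\mathrm{tr}(BYZ)$, and (12) follows.

The entries of $Y$ span a finite-dimensional space of analytic functions. It has a basis $\psi_j(s)=s^{n_j}(1+O(s))$ with distinct $n_j$. As $t\to0$, the functions $t^{-n_j}\psi_j(tu)$ converge in $C^2[0,2]$ to the linearly independent monomials $u^{n_j}$. So for small $t$, every linear combination $\chi$ of these functions satisfies $\max|\chi''|\le\beta\max|\chi|$ on $[0,2]$.

Apply this to $\chi(u)=\langle Y(tu),S\rangle$ with $S\succeq0$, and write $\bar\chi=\max\chi$. Since $\chi\ge0$, Taylor's formula at $1\pm h$ gives

$$h|\chi'(1)|\le\chi(1)+\beta h^2\bar\chi\qquad(0<h\le1).$$

Take $h=(\chi(1)/\bar\chi)^{1/2}$, or let $h\to0$ if $\chi(1)=0$. We obtain

$$|\langle tY'(t),S\rangle|\le\beta\Big(\langle Y(t),S\rangle\max_{0\le s\le2t}\langle Y(s),S\rangle\Big)^{1/2}.\tag{14}$$

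Let $C$ attain $\omega$, and put $S_\pm=(\omega Z\pm(Z-C))/2$. Then

$$Z=C+S_+-S_-,\qquad0\preceq C\preceq2Z,\qquad0\preceq S_\pm\preceq\omega Z.$$

Since $C$ commutes with $Y(t)$, we have $\|Y(t)C\|\le\langle Y(t),C\rangle\le2g$. Applying (12) to $C$ and (14) to $S_\pm$ proves (13). □

We combine this lemma with the curve selection argument that underlies the Bochnak–Łojasiewicz inequality [5]. Define the semialgebraic function

$$\sigma(X,Z)=\min\big\{\|XZ\|,\ \big(1+\omega(X,Z)^2\|Z\|\big)\langle X,Z\rangle\big\}.$$

**Theorem 5** *Assume that $X$ is analytic and that quadratic growth holds at $x^*$. Then there are $\gamma>0$ and a neighborhood $\mathcal N_x$ of $x^*$ such that every feasible $x\in\mathcal N_x$ and every $Z\succeq0$ satisfy*

$$\|x-x^*\|\le\gamma\big(\|\nabla_xL(x,Z)\|+\sigma(X(x),Z)^{1/2}\big).\tag{15}$$

**Proof.** Replace $f$ by its second order Taylor polynomial at $x^*$. This preserves quadratic growth, and changes $\nabla_xL$ by $o(\|x-x^*\|)$ uniformly in $Z$. So we may assume that $f$ is analytic.

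Let $\Sigma$ be the set of $(x,\varepsilon)$ such that $\varepsilon>0$, $X(x)\succeq0$, and some $Z\succeq0$ satisfies

$$\|\nabla_xL(x,Z)\|+\sigma(X(x),Z)^{1/2}<\varepsilon\|x-x^*\|.\tag{16}$$

After elimination of $Z$, this is a semialgebraic condition on $\varepsilon$, $x$, $\nabla f(x)$, $X(x)$ and the $A_i(x)$. Hence $\Sigma$ is semianalytic. If the theorem fails, then $(x^*,0)$ is in the closure of $\Sigma$. So there is an analytic curve $(x(t),\varepsilon(t))$ that starts at $(x^*,0)$ and lies in $\Sigma$ for small $t>0$. For each such $t$ choose $Z$ as in (16). No regularity of this choice is needed.

Put $d(t)=\|x(t)-x^*\|$, $F(t)=f(x(t))-f(x^*)$ and $Y(t)=X(x(t))$. By (16) and quadratic growth, $0<d^2\le\beta F$. The leading terms of the power series of $x(t)-x^*$ and $F(t)$ give, for small $t$,

$$tF'(t)\ge F(t)/2,\quad\|tx'(t)\|\le\beta d(t),\quad d(s)\le\beta d(t),\quad F(s)\le\beta F(t)\qquad(0\le s\le2t).\tag{17}$$

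On the other hand,

$$tF'(t)=tx'(t)^T\nabla_xL(x(t),Z)+\langle tY'(t),Z\rangle.\tag{18}$$

The first term is at most $\beta\varepsilon d^2\le\beta\varepsilon F$. We show that the second is also at most $\beta\varepsilon F$. Since $\varepsilon(t)\to0$, this will contradict (17).

If $\|Y(t)Z\|\le\varepsilon^2d^2$, the claim follows from (12). Otherwise (16) gives, in the notation of Lemma 2,

$$g\le\varepsilon^2d^2,\qquad\omega^2\|Z\|g\le\varepsilon^2d^2.\tag{19}$$

For $0\le s\le2t$, let $h=x(s)-x(t)$, so that $\|h\|\le\beta d$. Taylor's formula at $x(t)$ gives

$$\langle Y(s),Z\rangle\le g+h^T\mathcal A^*(x(t))Z+\beta\|Z\|d^2,\tag{20}$$

$$h^T\mathcal A^*(x(t))Z=h^T\nabla f(x(t))-h^T\nabla_xL(x(t),Z)\le F(s)-F(t)+\beta d^2\le\beta F.$$

Thus $m\le\beta(F+\|Z\|d^2)$. From (19) and $\omega\le1$ we obtain

$$\omega^2gm\le\beta\varepsilon^2(d^2F+d^4)\le\beta\varepsilon^2F^2.$$

Now (13) proves the claim, and the theorem follows. □

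For feasible $x\in\mathcal N_x$ and $Z\succeq0$ with $\|X(x)Z-\mu I\|=O(\mu)$, inequality (15) gives an error $O(\|\nabla_xL\|+\mu^{1/2})$. So the square root bound of [20] needs neither the MFCQ condition, nor the interiority condition, nor closeness of $Z$ to $\Lambda(x^*)$. The next two corollaries show that Theorems 1 and 2 are sharp.

**Corollary 1** *Under the assumptions of Theorem 5, there is $\gamma>0$ such that, for all $\mu>0$ and $\theta\in[0,1/2]$, every $(\mu,\theta)$-centered pair with $x\in\mathcal N_x$ satisfies*

$$\|x-x^*\|\le\gamma\big(\|\nabla_xL(x,Z)\|+\mu^{1/2}+\theta(\mu\|Z\|)^{1/2}\big).\tag{21}$$

**Proof.** Let $C=\mu X(x)^{-1}$. From (2) we have $-\theta C\preceq Z-C\preceq\theta C$, and hence $C\preceq2Z$. Therefore $\omega\le2\theta$ and $\langle X(x),Z\rangle\le2p\mu$. Substituting in (15) gives (21). □

**Corollary 2** *For a residual $r$ on $\mathbf S^p_+\times\mathbf S^p_+$, the following are equivalent.*

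*(i) $r$ controls the product.*

*(ii) For every problem (1) of matrix order $p$ with analytic $X$ and quadratic growth at $x^*$, there are $\gamma,\kappa>0$ such that*

$$\|x-x^*\|\le\gamma\big(\|\nabla_xL(x,Z)\|+r(X(x),Z)^\kappa\big)$$

*for all feasible $x$ near $x^*$ and all $Z\succeq0$.*

**Proof.** Theorem 2 shows that (ii) implies (i). Assume (i), and let $M$ bound $\|X(x)\|$ near $x^*$. Consider the supremum of $\|XZ\|$ over $X,Z\succeq0$ with $\|X\|\le M$ and $r(X,Z)\le\varepsilon$, taken as zero if there is no such pair. It tends to zero with $\varepsilon$ and is semialgebraic. So for some $\kappa>0$ it is at most $\beta\varepsilon^{2\kappa}$ for small $\varepsilon$. Theorem 5 now gives (ii) when $r$ is small. For the other values of $r$ it suffices to enlarge $\gamma$. □

**Remark.** If $X$ is also concave, the last term of (20) can be omitted. The same proof then gives (15) with $\langle X,Z\rangle$ in place of $\sigma$. Thus the constraint functions in Section 2 are necessarily nonconcave. □

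**Remark.** Analyticity cannot be weakened to infinite differentiability, by a classical type of example. For $f(x)=x^2$ and $X(x)=e^{-1/x^2}\sin(1/x)$, quadratic growth holds at $0$, but $1/(k\pi)$ is an exact KKT point for every odd $k>0$. □

## 5 Error bounds for primal and dual variables

We close by combining Theorem 3 and Corollary 1.

**Theorem 6** *Assume that $X$ is analytic, and that quadratic growth and strict complementarity hold at $x^*$. Then there are $\gamma>0$ and a neighborhood $\mathcal N_x$ of $x^*$ such that every $(\mu,\theta)$-centered pair with $x\in\mathcal N_x$ and $\mu\le1$ satisfies*

$$\|x-x^*\|+\frac{\mathrm{dist}(Z,\Lambda(x^*))}{(1+\|Z\|)^{1+\alpha^*}}\le\gamma\big(\|\nabla_xL(x,Z)\|+\mu^{1/2}+\theta(\mu\|Z\|)^{1/2}\big).\tag{22}$$

**Proof.** Let $E$ be the sum in parentheses. Corollary 1 gives $\|x-x^*\|\le\beta E$. We have $X^{-1}\preceq2Z/\mu$ and

$$XZ-\mu I=X^{1/2}(X^{1/2}ZX^{1/2}-\mu I)X^{-1/2}.$$

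Hence $\|XZ\|\le\beta(\mu+\theta(\mu\|Z\|)^{1/2})\le\beta E$. Since $\delta(Z)=0$, it follows that $R(x,Z)\le\beta(1+\|Z\|)E$. Now apply (8) with $\alpha=\alpha^*$. □

In problem (3) we have $\mathcal L=\{0\}$, so $\alpha^*=0$. The pairs constructed for (4) satisfy $\mathrm{dist}(Z,\Lambda(x^*))\ge|Z_{13}|=d(W_{33}-1)\ge d\|Z\|/10$. For them, each term on the left of (22) has the same order as the right side. When $\alpha^*>0$, the exponent in (8) is optimal by Theorem 3, but we do not claim that the exponent $1+\alpha^*$ in (22) is optimal.
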